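# Exact and efficient confidence regions in hidden Markov models via a nuisance-free Poisson equation

Claude

*Autonomous unpublished manuscript*

Confidence regions in finite-state hidden Markov models are usually calibrated by a normal or bootstrap approximation. We show that the calibration error can be removed entirely, at no first-order cost. For any rational parameter of interest that does not depend on the labelling of the states, we construct a randomized region whose coverage equals the nominal level at every sample size, parameter value and initial distribution. This needs no mixing or identifiability assumption. At regular parameter values the region is asymptotically the Wald ellipsoid given by the Fisher information. Multinomial, Poisson and normal observations are covered. The main step turns the Poisson equation of the hidden chain into bounded estimating functions that contain no nuisance parameter. We also obtain distribution-free regions for the transition matrix and a test of exact size for the number of hidden states.

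## 1. Introduction

The maximum likelihood estimator (MLE) in a hidden Markov model is asymptotically normal (Bickel *et al.* [6]), but the approximation can be poor. Albert [2] therefore used the bootstrap, and Fuh and Hu [12] reduced its cost by importance sampling, with a tilting formula determined by a Poisson equation. Higher-order approximations were studied by Bickel *et al.* [7] and Fuh [11]. These results are asymptotic. They give no guarantee when the chain mixes slowly or is close to the independent case, where the parameters become hard to learn (Abraham *et al.* [1]). We ask whether a region can have the accuracy of the MLE and no coverage error at all.

Conservative finite-sample regions can be obtained by maximizing a simulated $p$-value over the nuisance parameters (Berger and Boos [4], Dufour [9]). This requires a global optimization, and the coverage still depends on those parameters. Constant coverage requires similar tests. The classical constructions use sufficient statistics and exponential family structure (Wijsman [22], Linnik [14]), and McCormack [15] recently characterized the multinomial hypotheses that admit unbiased tests. For a hidden Markov model there is no such reduction. Moreover, each stretch of data depends on the past through an unobserved state, with an unknown mixing rate.

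Our first contribution is a class of bounded estimating functions whose conditional mean, given the preceding hidden state, vanishes for all values of the nuisance parameters. We prove that they come arbitrarily close to the Fisher information bound (Theorem 1). Our second contribution converts them into exact and efficient confidence regions (Theorem 2). To our knowledge, no such regions were known even for two states and binary observations. The same algebra gives a test of exact size for the hypothesis of at most $d$ states, consistent against every ergodic process of rank greater than $d$ (Theorem 3).

Several ingredients are borrowed. Central polynomials for matrices are due to Formanek [10] and Razmyslov [17], and Schönhuth [20] discussed a link between hidden Markov models and trace algebras. Moment restrictions that hold given a latent variable underlie Bonhomme's functional differencing [8]. Removing a second-order bias by a degenerate $U$-statistic is familiar from Robins *et al.* [18]. The martingale in Section 4 follows the game-theoretic proof of the central limit theorem in Shafer and Vovk [21]; see also Koning and van Meer [13].

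Section 2 introduces the model and exact pairs. Section 3 constructs asymptotically optimal pairs, and Section 4 turns them into confidence regions. Section 5 contains examples and the distribution-free results. The longer proofs are in the Appendix.

## 2. Confidence regions in hidden Markov models

### 2.1. The model

Let $\{X_t,t\ge0\}$ be a Markov chain on $\{1,\dots,d\}$ with transition matrix $P$ and an arbitrary initial distribution. Given the chain, $Y_1,Y_2,\dots$ are independent, and $Y_t$ has law $F_{\gamma_j}$ when $X_t=j$. The parameter $\theta=(P,\gamma_1,\dots,\gamma_d)$ ranges over the set $\Theta$ of *all* stochastic matrices and all $\gamma_j\in\Gamma\subset\mathbb R^s$.

**Condition A.** *The set $\Gamma$ has non-empty interior, on which $\gamma\mapsto F_\gamma$ is differentiable in quadratic mean. There are bounded measurable functions $g_1,g_2,\dots$, polynomials $R_1=1,R_2,\dots$ and a positive function $u$ such that*
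$$\int g_l\,dF_\gamma=u(\gamma)R_l(\gamma),\qquad\gamma\in\Gamma.$$
*The $g_l$ span a dense subspace of $L^2(F)$ for every finite mixture $F$ of the $F_\gamma$. Finally, $\gamma$ is a rational function of finitely many $R_l(\gamma)$, with a denominator that does not vanish on $\Gamma$.*

We assume Condition A through Section 4 and verify it for standard families in Section 5.

A function is *invariant* if it is unchanged when the states are relabelled. The parameter of interest is $\psi=\psi_1/\psi_2\in\mathbb R^\kappa$, where $\psi_2$ and the components of $\psi_1$ are invariant polynomials in $\theta$. Statements about $\psi(\theta)$ refer to points with $\psi_2(\theta)\neq0$, and $\dot\psi$ is the Jacobian matrix. Examples are the coefficients of the characteristic polynomial of $P$ and, for the parametric families of Section 5, the stationary mean. Labelled parameters are treated in Corollary 1.

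**Definition 1.** *A point $\theta$ is regular if $P$ is invertible with positive entries and the $\gamma_j$ are distinct interior points of $\Gamma$.*

At a regular point, $\pi$ denotes the stationary row vector, and unconditional moments are taken under stationarity. If $h$ depends on observations up to time $t$ and $h'$ on those after time $t+k$, then for some $\varrho<1$,
$$|\operatorname{cov}(h,h')|\le C\varrho^k\|h\|_2\|h'\|_2.\tag{2.1}$$

Let $S_n$ be the score of $Y_1,\dots,Y_n$ under stationarity, and let $\mathcal I_n=\mathrm ES_nS_n^{\mathrm T}$. The score is the conditional expectation of the complete-data score ([5], Appendix A.5). Hence $\mathcal I_n=O(n)$, and $\nabla_\theta\mathrm Eh=\mathrm E\,hS_n^{\mathrm T}$ for bounded $h(Y_1,\dots,Y_n)$.

### 2.2. Exact pairs

**Definition 2.** *An exact pair $e=(a,b)$ of length $L$ consists of bounded functions of $Y_1,\dots,Y_L$, with values in $\mathbb R^\kappa$ and $\mathbb R$, such that*
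$$\mathrm E_\theta[a-\psi(\theta)b\mid X_0=i]=0\quad\text{for all }\theta\text{ and all }i.\tag{2.2}$$

On consecutive blocks of length $L$, the variables $a-\psi b$ are martingale differences.

For an example, take $d=2$, a bounded function $g$ and $Z_t=g(Y_t)$, and let $\psi$ be the stationary mean of $Z_t$. Then
$$a=Z_1\{(Z_2-Z_3)Z_4+(Z_4-Z_3)Z_5\},\qquad b=Z_1(Z_2-2Z_3+Z_4)$$
is an exact pair. To see this, let $\lambda$ be the second eigenvalue of $P$ and $v$ the stationary variance of $\mathrm E(Z_t\mid X_t)$. For $2\le s<t$,
$$\mathrm E[(Z_s-\psi)(Z_t-\psi)\mid X_1]=v\lambda^{t-s}+w(X_1)\lambda^{t-1}$$
for some function $w$, and the four resulting terms cancel. Also $\mathrm Eb=v\lambda(1-\lambda)^2$.

## 3. A nuisance-free Poisson equation

### 3.1. An optimization problem among exact pairs

Fix a regular point $\theta_0$. For an exact pair with $\mathrm Eb\neq0$, put
$$\Sigma(e)=L\,\frac{\mathrm E(a-\psi b)(a-\psi b)^{\mathrm T}}{(\mathrm Eb)^2},$$
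evaluated at $\theta_0$. We want to minimize this matrix.

Let $\bar\xi(e)$ be the average of $(a-\psi(\theta_0)b)/\mathrm E_{\theta_0}b$ over $N$ disjoint blocks within $Y_1,\dots,Y_n$. Its expectation under $\theta$ is $(\psi(\theta)-\psi(\theta_0))\mathrm E_\theta b/\mathrm E_{\theta_0}b$. Differentiating gives $\mathrm E\,\bar\xi S_n^{\mathrm T}=\dot\psi$. Therefore, if $\mathcal I_n$ is invertible,
$$\operatorname{var}\{\bar\xi(e)-\dot\psi\,\mathcal I_n^{-1}S_n\}=\frac{\Sigma(e)}{NL}-\dot\psi\,\mathcal I_n^{-1}\dot\psi^{\mathrm T}\succeq0.\tag{3.1}$$

To approach this bound we express (2.2) algebraically. Let $\mathcal A$ be the real algebra of polynomials in non-commuting letters $x_0,x_1,\dots$, and put $g_0=1$. The word $x_{l_1}\cdots x_{l_k}$ represents the statistic $g_{l_1}(Y_1)\cdots g_{l_k}(Y_k)$. By linearity, each $a\in\mathcal A$ represents a bounded statistic. We write $a[t]$ for this statistic applied to $Y_{t+1},Y_{t+2},\dots$; it is represented by $x_0^ta$.

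Let $\Omega$ be the affine space of all $\omega=(P,\gamma_1,\dots,\gamma_d,u_1,\dots,u_d)$ with $P\mathbf 1=\mathbf 1$. The $u_j$ are free coordinates. The model is embedded by $u_j=u(\gamma_j)$, and $\omega_0$ is the image of $\theta_0$. Define a unital homomorphism $\rho$ from $\mathcal A$ to matrix-valued polynomials on $\Omega$ by
$$\rho(x_0)=P,\qquad\rho(x_l)=P\operatorname{diag}\{u_jR_l(\gamma_j)\}\quad(l\ge1).$$
On the model, $\mathrm E[a\mid X_0=i]=(\rho(a)\mathbf 1)_i$. The stationary mean $m(a)=\pi\rho(a)\mathbf 1$ is a rational function on $\Omega$.

A pair of elements of degree at most $L$ is exact if, componentwise,
$$\psi_2\,\rho(a)\mathbf 1=\psi_1\,\rho(b)\mathbf 1\quad\text{on }\Omega.\tag{3.2}$$
For given $L$ and finitely many letters, this is a finite linear system for the coefficients. Take a countable dense set of solutions of each such system, and arrange them in one list $e_1,e_2,\dots$. The list does not depend on $\theta_0$.

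### 3.2. The derivation of asymptotically optimal pairs

Let $\mathcal C$ be the ring of polynomials $c$ with $cI\in\rho(\mathcal A)$. Call a rational matrix function $H$ *attainable* if $cH\in\rho(\mathcal A)$ for some $c\in\mathcal C$ with $c(\omega_0)=1$. The attainable functions form an algebra $\mathcal B$. Let $\mathcal S=\{q:qI\in\mathcal B\}$. A function is *flat* if it vanishes at $\omega_0$ together with its gradient on $\Omega$.

**Lemma 1.**

(i) *At $\omega_0$, $\rho$ maps $\mathcal A$ onto all $d\times d$ matrices.*

(ii) *The matrices $\Pi=\mathbf 1\pi$ and $(I-P+\Pi)^{-1}$ are attainable. The ring $\mathcal S$ contains every ratio of invariant polynomials whose denominator is non-zero at $\omega_0$.*

(iii) *Every covector at $\omega_0$ is the gradient of an invariant polynomial. Every flat $q\in\mathcal S$ is a finite sum $\sum q_iq_i'$, where $q_i,q_i'\in\mathcal S$ vanish at $\omega_0$.*

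Write $\sigma^2(f)=\lim_nn^{-1}\operatorname{var}\sum_{t<n}f[t]$ and $\psi^0=\psi-\psi(\theta_0)$.

**Lemma 2.** *For all large $K$, $\mathcal I_K$ is invertible, and $\sigma^2(\dot\psi\,\mathcal I_K^{-1}S_K)$ is a limit of matrices $\sigma^2(f)$ with $f\in\mathcal A^\kappa$ and $m(f)-\psi^0$ flat. Moreover, as $K\to\infty$,*
$$\sigma^2(\dot\psi\,\mathcal I_K^{-1}S_K)\preceq(1+o(1))\,K\dot\psi\,\mathcal I_K^{-1}\dot\psi^{\mathrm T}.$$

The lemmas are proved in Appendices A.2 and A.3. Fix $f$ with $m(f)-\psi^0$ flat. We correct $f$ to an exact pair with almost the same variance, working componentwise.

The vector $\delta=(I-P+\Pi)^{-1}\rho(f)\mathbf 1$ solves the Poisson equation
$$(I-P)\delta=\rho(f)\mathbf 1-m(f)\mathbf 1.$$
Now $m(f)$ is a ratio of invariant polynomials, with denominator $\operatorname{tr}\operatorname{adj}(I-P)$. By Lemma 1, $m(f)-\psi^0=\sum q_iq_i'$, and so
$$\psi^0\mathbf 1=\rho(f)\mathbf 1-(I-P)\delta-\sum q_iq_i'\mathbf 1.\tag{3.3}$$

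Choose $c_0\in\mathcal C$, common to all components, such that $c_0(\omega_0)=1$, $c_0\delta\in\rho(\mathcal A)\mathbf 1$, and all $c_0q_i$ and $c_0q_i'$ lie in $\mathcal C$. Put $c=c_0^2(3-2c_0)$, so that $1-c=(1-c_0)^2(1+2c_0)$. Multiplying (3.3) by $c$ gives
$$c\,\psi^0\mathbf 1=\rho(f)\mathbf 1-(I-P)\rho(h)\mathbf 1-\sum_i\rho(z_i)\rho(v_i)\mathbf 1\tag{3.4}$$
for some $h,z_i,v_i\in\mathcal A$. Here $\rho(h)\mathbf 1=c\delta$, and the pairs $(\rho(z_i),\rho(v_i))$ are
$$\big(c_0q_iI,\ (3-2c_0)c_0q_i'I\big)\quad\text{and}\quad\big((1-c_0)I,\ (1-c_0)(1+2c_0)\rho(f)\big).$$
Thus each $\rho(z_i)$ is scalar throughout $\Omega$, and both $\rho(z_i)$ and $\rho(v_i)$ vanish at $\omega_0$.

Every term on the right of (3.4) is now the conditional mean of a statistic. The products $z_iv_i$ would add variance, however. Because $\rho(z_i)$ commutes with $P$, we may move $z_i$ to any earlier time and average over its position. This leads to the formula
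$$a_M=\sum_{t<M}x_0^tf-(1-x_0^M)h-\sum_i\sum_{t<M}\frac1{t+1}\sum_{s=0}^tx_0^s\,z_i\,x_0^{t-s}\,v_i.\tag{3.5}$$
Applying $\sum_{t<M}P^t$ to (3.4) shows that $\rho(a_M)\mathbf 1=Mc\,\psi^0\mathbf 1$. Take $\hat c\in\mathcal A$ with $\rho(\hat c)=cI$, and set
$$b=M\hat c,\qquad a=a_M+\psi(\theta_0)b.$$
This pair satisfies (3.2), has length $M+O(1)$, and has $\mathrm E_{\theta_0}b=M$.

We now compute its variance at $\theta_0$. The second term of (3.5) is bounded uniformly in $M$. In the last term, fix $i$, drop it from the notation, and split $z$ into its homogeneous parts $z^{(k)}$ of degree $k$. The statistic represented is
$$\sum_km(z^{(k)})\sum_{t<M}v[t+k]+\sum_k\sum_{t<M}\zeta_{k,t}\,v[t+k],\tag{3.6}$$
where $\zeta_{k,t}=(t+1)^{-1}\sum_{s\le t}z^{(k)}[s]-m(z^{(k)})$.

The first part of (3.6) is bounded, because $\sum_km(z^{(k)})=m(z)=0$ at $\omega_0$. In the second part, $\zeta_{k,t}$ is determined at time $t+k$, and $\mathrm E\zeta_{k,t}^2=O(1/(t+1))$ by (2.1). Since $\rho(v)=0$ at $\omega_0$, the bounded variable $v[t+k]$ has mean zero given the whole history up to that time. For fixed $k$, summands whose indices $t$ differ by more than $\deg v$ are therefore orthogonal. Hence (3.6) has second moment $O(\log M)$, and
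$$\Big\|a_M-\sum_{t<M}f[t]\Big\|_2=O(\sqrt{\log M}).$$
It follows that $\Sigma(a,b)\to\sigma^2(f)$ as $M\to\infty$. This yields the following theorem.

**Theorem 1.** *At every regular point, $\mathcal I_n/n$ converges to a positive definite matrix $\mathcal I$. Put $\Sigma=\dot\psi\,\mathcal I^{-1}\dot\psi^{\mathrm T}$. Among exact pairs with $\mathrm Eb\ne0$,*
$$\Sigma(e)\succeq\Sigma\ \text{ for every }e,\qquad\inf_k\operatorname{tr}\Sigma(e_k)=\operatorname{tr}\Sigma.\tag{3.7}$$

**Proof.** The matrix $\Sigma(e)$ is continuous in the coefficients of $e$. So the construction and Lemma 2 show that the infimum in (3.7) is finite and at most $\liminf_KK\operatorname{tr}\dot\psi\,\mathcal I_K^{-1}\dot\psi^{\mathrm T}$. By (3.1) with $N=\lfloor n/L\rfloor$, it is at least the corresponding upper limit. Thus the limit exists and equals the infimum.

For scalar $\psi$, the gradient $\dot\psi$ can be any vector, by the proof of Lemma 1(iii) applied to polynomials in $\theta$. Hence $n\mathcal I_n^{-1}$ converges. Its limit is positive definite because $\mathcal I_n=O(n)$. The matrix inequality now follows from (3.1). □

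## 4. Implementation of the exact pairs

Fix $0<\alpha<1$. We test every hypothesis $\psi\in\mathcal H$, where $\mathcal H\subset\mathbb R^\kappa$ is an affine subspace of codimension $k\ge1$. Let $r_k^2$ be the $1-\alpha$ quantile of $\chi_k^2$. For $n\geq3$, put $\varepsilon=1/\log n$ and $n_0=\lfloor\sqrt n\rfloor$.

(i) *Select a pair.* Consider the listed pairs whose index, length and supremum norms are at most $\log n$. For each, average over consecutive blocks of $Y_1,\dots,Y_{n_0}$ to obtain $\tilde a$, $\tilde b$ and
$$\tilde\psi=\tilde a/\tilde b,\qquad\tilde\Sigma=L\,\tilde b^{-2}\operatorname{ave}\,(a-\tilde\psi b)(a-\tilde\psi b)^{\mathrm T}.$$
Among those with $|\tilde b|\ge\varepsilon$ and $\tilde\Sigma\succeq\varepsilon I$, select the first that minimizes $\operatorname{tr}\tilde\Sigma$.

(ii) *Standardize.* Let $(a_j,b_j)$ be its values on the next $N=\lfloor(n-n_0)/L\rfloor$ blocks. Put
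$$\hat\psi=\frac{\sum a_j}{\sum b_j},\qquad a_j^*=\tilde\Sigma^{-1/2}\frac{a_j-\tilde\psi b_j}{\tilde b},\qquad b_j^*=\frac{b_j}{\tilde b}.$$
Write $\mathcal H=\{x:J\tilde\Sigma^{-1/2}(x-\tilde\psi)=y\}$ with $JJ^{\mathrm T}=I_k$, and set
$$\xi_j=\sqrt{\frac LN}\,\frac{Ja_j^*-yb_j^*}{\max(1,|y|)},\qquad W_j=\sum_{i\le j}\xi_i,\qquad V_j=\sum_{i\le j}\xi_i\xi_i^{\mathrm T}.$$
Then $|\xi_j|\le\Delta:=\sqrt{L/N}\,(\sup|a^*|+\sup|b^*|)$, where the suprema run over all possible blocks.

(iii) *Form a bounded martingale.* For a standard normal vector $\mathbf N\in\mathbb R^k$, let
$$G(V,w)=\mathrm P\big\{|w+((1+2\varepsilon)I-V)^{1/2}\mathbf N|^2\le(1+2\varepsilon)r_k^2\big\}.$$
Let $\tau$ be the first $j$ with $\|V_j\|>1+\varepsilon/2$ in operator norm, or $N$ if there is none. Put
$$\phi(\mathcal H)=1-\alpha+(1-\varepsilon)\sum_{j\le\tau}\nabla_wG(V_{j-1},W_{j-1})\cdot\xi_j.\tag{4.1}$$
Use $\phi=1-\alpha$ instead if $n<3$, if no pair qualifies in (i), or if either of the following fails:
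$$\Delta^2\le\varepsilon/2,\qquad3N\Delta^3\le\varepsilon^{5/2}\min(\alpha,1-\alpha).\tag{4.2}$$

(iv) *Invert.* Draw one independent uniform variable $U$ on $(0,1)$. Accept $\mathcal H$ if $\phi(\mathcal H)>U$. Let $C_n$ be the set of $x$ for which $\{x\}$ is accepted.

**Theorem 2.** (a) *For every $n$, every $\theta$ and every initial distribution, each fixed $\mathcal H$ containing $\psi(\theta)$ is accepted with probability exactly $1-\alpha$. In particular,*
$$\mathrm P_\theta\{\psi(\theta)\in C_n\}=1-\alpha.$$

(b) *Suppose that $\theta$ is regular and $\dot\psi$ has rank $\kappa$. Put $D_n(\mathcal H)=\sqrt n\inf_{x\in\mathcal H}|\Sigma^{-1/2}(x-\hat\psi)|$, and let $0<\eta<1$. With probability tending to one, all $\mathcal H$ with $D_n\le(1-\eta)r_k$ are accepted and all with $D_n\ge(1+\eta)r_k$ are rejected. In particular,*
$$\{x:D_n(x)\le(1-\eta)r_\kappa\}\subset C_n\subset\{x:D_n(x)\le(1+\eta)r_\kappa\}.$$

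(c) *Under the assumptions of* (b),
$$\hat\psi=\psi(\theta)+n^{-1}\dot\psi\,\mathcal I^{-1}S_n+o_P(n^{-1/2}).$$

The proof is in Appendix A.1. Under the conditions of [6], the MLE of $\psi$ has the expansion in (c). So $C_n$ agrees with the Wald region in both centre and shape.

A labelled parameter, such as $p_{12}$, cannot be distinguished from its relabellings. An exact region must therefore cover each of them.

**Corollary 1.** *Let $\chi_1,\dots,\chi_\kappa$ be the distinct relabellings of a scalar polynomial in $\theta$. There is a randomized set in $\mathbb R$ that covers each $\chi_i(\theta)$ with probability exactly $1-\alpha$, for all $n$, $\theta$ and initial distributions. Suppose that $\theta$ is regular and the $\chi_i$ have distinct values and independent gradients there. Then the set is asymptotically the union of the $\kappa$ efficient Wald intervals, in the sense of Theorem 2(b).*

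**Proof.** Define the invariant vector $\psi$ by $\prod_i(z-\chi_i)=z^\kappa+\nu(z)\cdot\psi$, where $\nu(z)=(1,z,\dots,z^{\kappa-1})^{\mathrm T}$. Retain $z$ when $\mathcal H_z=\{x:z^\kappa+\nu(z)\cdot x=0\}$ is accepted. Exactness follows from Theorem 2(a).

Under the further assumptions $\dot\psi$ has full rank. If $\hat\chi_i$ are the roots corresponding to $\hat\psi$, then
$$D_n(\mathcal H_z)=\sqrt n\,\frac{\prod_i|z-\hat\chi_i|}{(\nu(z)^{\mathrm T}\Sigma\,\nu(z))^{1/2}}.$$
This diverges uniformly outside any neighbourhood of the $\chi_i$. Differentiating $\chi_i^\kappa+\nu(\chi_i)\cdot\psi=0$ shows that, as $z\to\chi_i$, it equals $(1+o_P(1))\sqrt n\,|z-\hat\chi_i|/(\dot\chi_i\mathcal I^{-1}\dot\chi_i^{\mathrm T})^{1/2}$. Apply parts (b) and (c). □

Two features of Theorem 2 cannot be avoided for finite alphabets. Randomization is needed because $\Theta$ contains deterministic sequences. Some algebraic restriction on $\psi$ is needed because acceptance probabilities are polynomials in $\theta$; compare [15].

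The efficiency statement is pointwise and has no rate. The general construction uses long blocks, and the thresholds were chosen to simplify the proof. We make no claim about the size of the regions in small samples.

## 5. Examples

### 5.1. Normal observations

Let the state distributions be $N(\mu_j,\Lambda_j)$ on $\mathbb R^\ell$, with all parameters unknown. Take the $g_l$ to be the monomials multiplied by $e^{-|y|^2/2}$. Weighting $N(\mu,\Lambda)$ by $e^{-|y|^2/2}$ gives a positive multiple $u$ of the normal law with mean and covariance
$$\gamma=\big((I+\Lambda)^{-1}\mu,\ I-(I+\Lambda)^{-1}\big).$$
The $R_l$ are the moments of this law, and its first two moments determine $\gamma$ polynomially. The change of parameters is rational in both directions, with no poles on the model.

If $h\in L^2(F)$ is orthogonal to every $g_l$, then $he^{-|y|^2/2}F$ has an entire Fourier transform and zero moments, so $h=0$. Thus Condition A holds. For known $\Lambda$, keep only the first component of $\gamma$. Theorem 2 therefore applies to the stationary mean of the bivariate normal model in Section 5.1 of [12].

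### 5.2. Poisson and multinomial observations

For the Poisson law with mean $\lambda$, take $g_{k+1}=k!\,1_{\{k\}}$, $u=e^{-\lambda}$ and $R_{k+1}=\lambda^k$. In Albert's two-state model, $\psi=(\lambda_1+\lambda_2,\lambda_1\lambda_2)$ gives an exact and efficient region for the unordered pair of seizure rates.

For the alphabet $\{0,\dots,s\}$, let $\gamma$ list the probabilities of $1,\dots,s$, and take $g_1=u=1$ and $g_{k+1}=1_{\{k\}}$ for $k\geq1$.

### 5.3. Unspecified state distributions

Let the state distributions $F_1,\dots,F_d$ be arbitrary laws on $[0,1]$, and let $\psi$ depend only on $P$. Grouping the data into $2^M$ equal cells gives a multinomial model, whose bound we denote by $\Sigma_M$. Merge the lists of exact pairs over all $M$.

**Corollary 2.** *With this list, Theorem 2(a) holds for all $P,F_1,\dots,F_d$. Suppose that $P$ is invertible with positive entries, the $F_j$ are distinct with positive densities, and $\dot\psi$ has full rank. Then Theorem 2(b) holds with $\Sigma=\lim_M\Sigma_M$.*

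**Proof.** The grouped models are regular for large $M$. A pair that is exact for one partition is exact for all finer ones, so Theorem 1 shows that $\Sigma_M$ decreases. It is bounded below by the positive definite bound for the model in which $X_t$ is observed. Hence the limit is positive definite and satisfies (3.7) for the merged list. The proof of Theorem 2(a) uses only (2.2). The proof of (b) uses in addition only (3.7), $\Sigma\succ0$ and the positivity of $P$. □

Moss and Rousseau ([16], Section 3.2) identify this limit, under their regularity assumptions, with the semiparametric efficiency bound.

### 5.4. The number of hidden states

Let the observation space be countably generated, and let $g_1,g_2,\dots$ be the indicators of a countable generating field. The *rank* of a stationary process is the rank of the bilinear form that sends $(v,w)\in\mathcal A^2$ to the mean of the statistic represented by $vw$. A hidden Markov model with $d'$ states has rank at most $d'$. Equality holds if $P$ is invertible with positive entries and the state distributions are distinct, by the argument for Lemma 1(i).

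**Theorem 3.** *There are randomized tests $\phi_n(Y_1,\dots,Y_n)\in[0,1]$ with the following properties.*

(a) *$\mathrm E\phi_n=\alpha$ for every $n$ and every hidden Markov model with at most $d$ states, whatever its state distributions and initial distribution.*

(b) *$\phi_n\to1$ almost surely for every stationary ergodic process of rank greater than $d$.*

The proof is in Appendix A.4. For finite alphabets, consistent tests of conservative size are available from Ryabko [19].

## Appendix

### A.1. Proof of Theorem 2

**Part (a).** The choice between (4.1) and the default value depends only on the first $n_0$ observations. Condition on them and suppose that (4.1) is used. By (4.2), $V_j\preceq(1+\varepsilon)I$ for $j\le\tau$. For such $j$, put
$$\varphi(s,t)=G(V_{j-1}+s\xi_j\xi_j^{\mathrm T},\,W_{j-1}+t\xi_j),\qquad0\le s,t\le1.$$
The heat equation gives $\varphi_s=-\varphi_{tt}/2$. The normal covariance in $G$ is at least $\varepsilon I$. Differentiating its density, and using the $L^2$ norms of the Hermite polynomials, gives $|\partial_t^l\varphi|\le\sqrt{l!}\,x^l$ with $x=\Delta/\sqrt\varepsilon\le1$.

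For some $s',t'\in[0,1]$,
$$\varphi(1,1)-\varphi(0,0)-\varphi_t(0,0)=\tfrac12\{\varphi_{tt}(0,t')-\varphi_{tt}(s',1)\}.$$
Its absolute value is at most $\frac12(\sqrt6\,x^3+\frac12\sqrt{24}\,x^4)\le3x^3$. Sum over $j\le\tau$ and use $G(0,0)=1-\alpha$ and (4.2). For every data sequence,
$$\phi=\varepsilon(1-\alpha)+(1-\varepsilon)\{G(V_\tau,W_\tau)+R\},\qquad|R|\le\varepsilon\min(\alpha,1-\alpha).\tag{A.1}$$
Hence $0\le\phi\le1$.

If $\psi\in\mathcal H$, then $Ja_j^*-yb_j^*=J\tilde\Sigma^{-1/2}(a_j-\psi b_j)/\tilde b$. By (2.2) and the Markov property, the $\xi_j$ are martingale differences. So $\mathrm P(\phi>U)=\mathrm E\phi=1-\alpha$.

**Part (b).** The law under any initial distribution is at most $1/\min_i\pi_i$ times the stationary law, so we may assume stationarity. The same domination holds for the later observations given the first $n_0$. Write $\tilde O$ for bounds up to a fixed power of $\log n$.

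By (2.1), the averages of $a$, $b$ and their pairwise products in step (i) have variance $\tilde O(n^{-1/2})$. With probability tending to one, they are all within $n^{-1/5}$ of their means. Since $\mathrm Ea=\psi\,\mathrm Eb$, every candidate with $|\tilde b|\ge\varepsilon$ then satisfies
$$|\mathrm Eb/\tilde b-1|+|\tilde\psi-\psi|+\|\tilde\Sigma-\Sigma(e)\|=\tilde O(n^{-1/5}).\tag{A.2}$$
Each fixed pair with $\mathrm Eb\ne0$ eventually qualifies. By (3.7), the selected pair has $\Sigma(e)\to\Sigma$ and $\tilde\Sigma\to\Sigma$ in probability. Also $\Delta=\tilde O(n^{-1/2})$, so (4.2) holds for large $n$.

Now fix the first $n_0$ observations. By (A.2), the stationary means of $a_j^*$, $b_j^*-1$ and $La_j^*a_j^{*\mathrm T}-I$ are $\tilde O(n^{-1/5})$. These variables are bounded by $\tilde O(1)$, and their partial sums have variance $\tilde O(N)$. Apply Chebyshev's inequality at the multiples of $\lfloor Nn^{-1/6}\rfloor$. With probability tending to one,
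$$\max_{j\le N}\Big\{\Big|\sum_{i\le j}a_i^*\Big|+\Big|\sum_{i\le j}(b_i^*-1)\Big|+\Big\|\sum_{i\le j}(La_i^*a_i^{*\mathrm T}-I)\Big\|\Big\}=\tilde O(Nn^{-1/6}).\tag{A.3}$$
This event does not involve $\mathcal H$, so the following estimates are uniform in $\mathcal H$.

Suppose that $|y|\le n^{-1/8}$. Then $V_N=I+\tilde O(n^{-1/8})$, so $\tau=N$. Moreover,
$$W_N=\sqrt{L/N}\,\Big(\sum b_j^*\Big)\{J\tilde\Sigma^{-1/2}(\hat\psi-\tilde\psi)-y\},$$
and thus $|W_N|=(1+o_P(1))D_n(\mathcal H)$. The remaining normal covariance in $G$ is $O(\varepsilon)$. Hence $G(V_\tau,W_\tau)$ tends to one where $D_n\le(1-\eta)r_k$, and to zero where $D_n\ge(1+\eta)r_k$.

Suppose instead that $|y|>n^{-1/8}$. We have $\tau\ge\min(N,\Delta^{-2})\ge N/(\log n)^C$. By (A.3),
$$|W_\tau|\ge\sqrt{L/N}\,\{\tfrac12n^{-1/8}\tau-\tilde O(Nn^{-1/6})\}\to\infty,$$
so $G(V_\tau,W_\tau)\to0$. Here $D_n(\mathcal H)\to\infty$ as well, because $|\hat\psi-\tilde\psi|=\tilde O(n^{-1/6})$.

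Since $|\phi-G(V_\tau,W_\tau)|\le2\varepsilon$ by (A.1), part (b) follows.

**Part (c).** Form $\bar\xi(e)$ from the blocks after time $n_0$. For the selected pair, (A.2) and (A.3) give $\hat\psi-\psi=(1+o_P(1))\bar\xi(e)$.

Fix $\eta>0$, and call a pair good if $L\le\log n$ and $\operatorname{tr}\Sigma(e)\le\operatorname{tr}\Sigma+\eta$. By (3.1), uniformly over non-random good pairs,
$$n\,\mathrm E|\bar\xi(e)-\dot\psi\,\mathcal I_n^{-1}S_n|^2\le\eta+o(1).\tag{A.4}$$
Fix one good pair $e'$. Then $n\,\mathrm E|\bar\xi(e)-\bar\xi(e')|^2\le4\eta+o(1)$ for all good $e$. This difference involves only observations after $n_0$. By conditional domination, the bound therefore holds for the selected pair on the event that it is good, up to the factor $1/\min_i\pi_i$. That event has probability tending to one. Combine this with (A.4) for $e'$ and let $\eta\to0$. □

### A.2. Proof of Lemma 1

(i) The image at $\omega_0$ is a unital matrix algebra, so it contains the inverses of its invertible elements. It therefore contains $\rho(x_1)^{-1}\rho(x_l)=\operatorname{diag}\{R_l(\gamma_j)\}$. These matrices separate the states and hence generate all diagonal matrices. With $E_{ij}$ denoting the matrix units, it then contains $E_{ii}PE_{jj}=p_{ij}E_{ij}$.

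(ii) We first show that $\operatorname{tr}H\in\mathcal S$ for $H\in\mathcal B$, by a standard argument that goes back to Razmyslov [17]. List the pairs of states as $(i_k,j_k)$, $k\le r=d^2$, and put $i_{r+1}=i_1$. By (i), choose $w_k,h_k\in\mathcal A$ whose images at $\omega_0$ are $E_{i_kj_k}$ and $E_{j_ki_{k+1}}$. Define
$$T(Z_1,\dots,Z_r)=\sum_\sigma\operatorname{sgn}(\sigma)\operatorname{tr}\{Z_{\sigma(1)}\rho(h_1)\cdots Z_{\sigma(r)}\rho(h_r)\},$$
and let $c_1=T(\rho(w_1),\dots,\rho(w_r))$. At $\omega_0$ only the identity permutation contributes, so $c_1(\omega_0)=1$.

Replace the $k$th argument in $c_1$ by a matrix $Z$. By cyclicity of the trace, the result is $\operatorname{tr}\{Z\rho(w_k')\}$ for some $w_k'\in\mathcal A$. Since $T$ is alternating, $\operatorname{tr}\rho(w_lw_k')=c_11_{\{k=l\}}$. Thus, wherever $c_1\ne0$, the matrices $\rho(w_k)$ and $\rho(w_k')/c_1$ form dual bases for the trace form.

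For dual bases $(Z_k)$ and $(Z_k')$, the sum $\sum Z_kZZ_k'$ does not depend on the bases. It equals $\sum E_{ij}ZE_{ji}=(\operatorname{tr}Z)I$. By continuity,
$$\sum_k\rho(w_k)\,Z\,\rho(w_k')=c_1(\operatorname{tr}Z)\,I\quad\text{on all of }\Omega.$$
Taking $Z=I$ shows that $c_1\in\mathcal C$. Taking $Z\in\rho(\mathcal A)$ proves the claim about traces.

If $q\in\mathcal S$ and $q(\omega_0)\neq0$, then $1/q\in\mathcal S$. Indeed, take $c\in\mathcal C$ with $c(\omega_0)=1$ and $cq\in\mathcal C$, and use the multiplier $cq/q(\omega_0)$. By the Cayley–Hamilton theorem and Newton's identities, $\mathcal B$ is closed under adjugates, and under inverses of elements invertible at $\omega_0$. So $\mathcal B$ contains
$$\Pi=\frac{\operatorname{adj}(I-P)}{\operatorname{tr}\operatorname{adj}(I-P)},\qquad(I-P+\Pi)^{-1},\qquad\operatorname{diag}(u_j).$$
By Condition A it also contains the diagonal matrix formed from any coordinate of the $\gamma_j$. Thus every coordinate of $\omega$ is an entry of an element of $\mathcal B$.

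Choose a linear form whose values $\beta_j$ at the $\gamma_j$ are distinct at $\omega_0$, and let $B=\operatorname{diag}(\beta_j)$. Let $Q$ be the Vandermonde matrix with columns $B^k\mathbf 1$, $0\le k<d$. For $H\in\mathcal B$, the entries of $Q^{\mathrm T}\operatorname{diag}(\pi)HQ$ are $\operatorname{tr}(\Pi B^kHB^l)\in\mathcal S$. For $H=I$ this matrix is invertible at $\omega_0$. Hence $Q^{-1}HQ$ has entries in $\mathcal S$.

It follows that, for any polynomial $q$ on $\Omega$, some $(\det Q)^{2M}q$ is a polynomial in the $\beta_j$ with coefficients in $\mathcal S$. These coefficients are invariant, because relabelling conjugates $\rho$ by a permutation matrix. If $q$ is invariant, averaging over relabellings makes this polynomial symmetric in the $\beta_j$. It is then a polynomial over $\mathcal S$ in the $\operatorname{tr}B^k$. Since $(\det Q)^2$ is a unit of $\mathcal S$, we get $q\in\mathcal S$. This proves (ii).

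(iii) The orbit of $\omega_0$ under relabelling has $d!$ distinct points. Choose a polynomial with the prescribed gradient at $\omega_0$ and zero gradient at the other points, and sum its relabellings. This proves the first claim.

For the second, clear the denominator, so that $q$ is an invariant polynomial. It vanishes to second order on the whole orbit. Let $\mathfrak a$ be the ideal of polynomials vanishing on the orbit. Ideals of distinct points are comaximal, so $q\in\mathfrak a^2$. Write $q=\sum p_ip_i'$ with $p_i,p_i'\in\mathfrak a$.

Choose a linear function $t$ that separates the orbit. The polynomials
$$q_{ik}=\sum_\sigma(p_it^k)\circ\sigma,\qquad0\le k<d!,$$
are invariant and vanish at $\omega_0$. These equations form a Vandermonde system for the $p_i\circ\sigma$. Its squared determinant $D$ is invariant and non-zero at $\omega_0$. By Cramer's rule, $Dp_i=\sum_kq_{ik}r_{ik}$ for polynomials $r_{ik}$. Average the identity $Dq=\sum q_{ik}(r_{ik}p_i')$ over relabellings. The second factors become invariant and still vanish at $\omega_0$. Dividing by $D$ completes the proof. □

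### A.3. Proof of Lemma 2

A gradient on $\Omega$ is determined by two parts: the derivative $\nabla_\theta$ along the model, and the partial derivatives $\partial_u$. For $\psi^0$ these are $\dot\psi$ and $0$.

If $q\in\mathcal S$ vanishes at $\omega_0$, and $\rho(h)=cqI$ with $c(\omega_0)=1$, then $m(h)$ and $q$ have the same value and gradient there. By Lemma 1(iii), there is thus a vector $h$ over $\mathcal A$ with
$$m(h)=0,\qquad\nabla_\theta m(h)=I,\qquad\partial_um(h)=0\quad\text{at }\omega_0.$$
In particular $\mathrm E\,hS_K^{\mathrm T}=I$ for large $K$, so $\mathcal I_K$ is invertible.

Next we show that $\partial_um$ can be adjusted at negligible cost. Let $F=\sum_jF_{\gamma_j}/d$, and choose finite sums $\sum_lc_{rl}g_l\to1$ in $L^2(F)$ as $r\to\infty$. Put $Q_r=\sum_lc_{rl}R_l$, so that $u_iQ_r(\gamma_i)\to1$ at $\omega_0$. Choose $w_j\in\mathcal A$ with $\rho(w_j)=E_{jj}$ at $\omega_0$, and set
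$$k_{rj}=\Big(x_0-\sum_lc_{rl}x_l\Big)w_j.$$
These elements have bounded degree and tend to zero in $L^2$. Also
$$m(k_{rj})=\sum_i\pi_i\{1-u_iQ_r(\gamma_i)\}(\rho(w_j)\mathbf 1)_i,$$
so $\partial_{u_i}m(k_{rj})\to-1_{\{i=j\}}\pi_j/u_j$. The limiting matrix is invertible. Hence any prescribed value of $\partial_um$ is attained by elements of bounded degree and arbitrarily small $L^2$ norm.

Fix $K$ larger than all these degrees, and let $f_K=\dot\psi\,\mathcal I_K^{-1}S_K$. Then $\mathrm Ef_K=0$ and $\mathrm Ef_KS_K^{\mathrm T}=\dot\psi$. The law of $Y_1,\dots,Y_K$ is at most a constant times $F^{\otimes K}$. So $f_K$ is an $L^2$ limit of elements $f\in\mathcal A^\kappa$ of degree at most $K$. By the previous paragraph, we may take $\partial_um(f)=0$.

Along this sequence, $m(f)\to0$ and $\nabla_\theta m(f)=\mathrm EfS_K^{\mathrm T}\to\dot\psi$. Adding vanishing multiples of $1$ and $h$ makes $m(f)-\psi^0$ flat. By (2.1), $\sigma^2$ is $L^2$-continuous on functions of $K$ observations, which gives the first claim.

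For the second, take a scalar linear combination $f$ of the components of $f_K$. Split $\sum_{t<n}f[t]$ into residue classes modulo $K'=K+\lceil\sqrt K\rceil$. By (2.1), each class has variance at most $(n/K'+1)(1+C\varrho^{\sqrt K})\|f\|_2^2$. Minkowski's inequality gives
$$\sigma^2(f)\le K'(1+C\varrho^{\sqrt K})\|f\|_2^2.$$
Since $\operatorname{var}f_K=\dot\psi\,\mathcal I_K^{-1}\dot\psi^{\mathrm T}$, the claim follows. □

### A.4. Proof of Theorem 3

Call $a\in\mathcal A$ an identity if it vanishes whenever $d\times d$ matrices are substituted for the letters. Under the null hypothesis, an identity has conditional mean zero given $X_0$, as one sees by substituting $P\operatorname{diag}(\int g_l\,dF_j)$ for $x_l$. The Amitsur–Levitzki theorem [3] states that
$$s_{2d}(Z_1,\dots,Z_{2d})=\sum_\sigma\operatorname{sgn}(\sigma)Z_{\sigma(1)}\cdots Z_{\sigma(2d)}$$
vanishes on $d\times d$ matrices.

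We first show that, for an ergodic process of rank greater than $d$, some identity has positive mean. Let $\mathcal A$ act on $L^2$ of the process by the bounded operators
$$(T(x_l)h)(Y_1,Y_2,\dots)=g_l(Y_1)h(Y_2,Y_3,\dots).$$
Choose $v_i,w_j\in\mathcal A$, $i,j\le d+1$, with $\mathrm E\,T(v_iw_j)1=1_{\{i=j\}}$. Put
$$e_{ij}=w_i\Big(M^{-1}\sum_{t<M}x_0^t\Big)v_j.$$
The operators $T(e_{ij})$ are uniformly bounded. By the mean ergodic theorem they converge strongly, as $M\to\infty$, to $T_{ij}=T(w_i)\Pi_0T(v_j)$, where $\Pi_0$ projects onto the constants.

These limits satisfy $T_{ij}T_{kl}=1_{\{j=k\}}T_{il}$. Hence only one ordering contributes to
$$s_{2d}(T_{11},T_{12},T_{22},\dots,T_{dd},T_{d,d+1})=T_{1,d+1}.$$
So the identity $v_1s_{2d}(e_{11},e_{12},e_{22},\dots,e_{d,d+1})w_{d+1}$ has mean tending to one. Fix a large $M$ and approximate the coefficients of the $v_i$ and $w_j$ by rationals. This gives a rational identity with positive mean.

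List the rational identities as $a_1,a_2,\dots$, rescaled by positive constants so that the statistic $a_k$ is bounded by $1/k$. Let $L=\lfloor n^{1/4}\rfloor$. Among those with $k\le n$ and degree at most $L$, select the one with the largest average over its shifts in the first half of the sample. If there is none, or if $n=1$, put $\phi_n=\alpha$.

Otherwise, cut the second half into $N$ complete blocks of length $L$. Let $\xi_j$ be the average of those shifts of the selected identity that fit in block $j$. Define
$$p_0=\alpha,\qquad p_j=p_{j-1}+\frac{p_{j-1}(1-p_{j-1})\,\xi_j}{2L},\qquad\phi_n=p_N.$$
The $p_j$ stay in $(0,1)$ and form a martingale under the null hypothesis. This proves (a).

Under the alternative, the ergodic theorem and the bounds $1/k$ show that the selected index eventually lies in the finite set of maximizers of $\mathrm Ea_k$. Thus $N^{-1}\sum\xi_j\to\max_k\mathrm Ea_k>0$ almost surely. Using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, we obtain
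$$\log\frac{p_N}{1-p_N}\ge\log\frac\alpha{1-\alpha}+\frac1{2L}\sum_{j\le N}\xi_j-\frac N{4L^2}\to\infty.$$
This proves (b). □

## References

[1] Abraham, K., Naulet, Z. and Gassiat, E. (2021). Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936.

[2] Albert, P.S. (1991). A two-state Markov mixture model for a time series of epileptic seizure counts. *Biometrics* **47** 1371–1381.

[3] Amitsur, S.A. and Levitzki, J. (1950). Minimal identities for algebras. *Proc. Amer. Math. Soc.* **1** 449–463.

[4] Berger, R.L. and Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

[5] Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Baltimore: Johns Hopkins Univ. Press.

[6] Bickel, P.J., Ritov, Y. and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* **26** 1614–1635.

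[7] Bickel, P.J., Ritov, Y. and Rydén, T. (2002). Hidden Markov model likelihoods and their derivatives behave like i.i.d. ones. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 825–846.

[8] Bonhomme, S. (2012). Functional differencing. *Econometrica* **80** 1337–1385.

[9] Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: A general approach to finite-sample inference and nonstandard asymptotics. *J. Econometrics* **133** 443–477.

[10] Formanek, E. (1972). Central polynomials for matrix rings. *J. Algebra* **23** 129–132.

[11] Fuh, C.D. (2006). Efficient likelihood estimation in state space models. *Ann. Statist.* **34** 2026–2068.

[12] Fuh, C.D. and Hu, I. (2007). Estimation in hidden Markov models via efficient importance sampling. *Bernoulli* **13** 492–513.

[13] Koning, N.W. and van Meer, S. (2025). Anytime validity is free: Inducing sequential tests. arXiv:2501.03982.

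[14] Linnik, Yu.V. (1968). *Statistical Problems with Nuisance Parameters.* Providence: Amer. Math. Soc.

[15] McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

[16] Moss, D. and Rousseau, J. (2022). Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. arXiv:2203.06081.

[17] Razmyslov, Yu.P. (1973). On a problem of Kaplansky. *Math. USSR-Izv.* **7** 479–496.

[18] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

[19] Ryabko, D. (2012). Testing composite hypotheses about discrete ergodic processes. *TEST* **21** 317–329.

[20] Schönhuth, A. (2009). Equations for hidden Markov models. arXiv:0901.3749.

[21] Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* New York: Wiley.

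[22] Wijsman, R.A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29** 1028–1045.
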